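# Short proofs of the geometric convex hull criterion and of a two-item knapsack formulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zuckerberg's criterion places a point in the convex hull of $\mathcal F\subseteq\{0,1\}^n$ if its coordinates are the probabilities of events that satisfy a set theoretic expression for $\mathcal F$ with probability one. We prove it in one paragraph, for arbitrary algebras and finitely additive probability measures, by condensing an argument that Gupte et al. gave for the unit interval. We then fold a line segment to obtain the convex hull of the binary vectors that have at most two ones and satisfy one covering inequality with nonnegative weights.

*Keywords:* Integer programming, Convex hull, Probability measure, Proof by picture, Knapsack polytope

## 1. Introduction

The practice of certifying membership in a 0/1 polytope by drawing sets of prescribed measure goes back to [8], and is justified in [9] (Theorem 7), where three lemmas and a corollary prepare the proof. The simplest earlier treatment that we know is in [4] (Theorem 4 and Remark 2). It fixes Lebesgue measure on $[0,1)$, reads convex multipliers off the picture, and handles set theoretic expressions by an induction with three cases. That version is developed further in [1] (Section 2). In Section 2 we will prove the theorem of [9] in its original generality with no preliminary result. The multipliers are those of [4], so the gain is one of economy and not a new mechanism.

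The criterion is used in [9] to settle a conjecture from [2], a paper that describes the convex hull of the nonnegative integer vectors with coordinate sum at most two that satisfy one knapsack inequality. In Section 3 we will give a single explicit picture for such sets, in which any of the variables may be required to be binary. The later sections of [9] and the body of [2] were not available to us. We believe that the conjecture concerns the binary case, which is Corollary 6 below, but we have not compared the two statements or their proofs, and we do not claim that they coincide.

## 2. Convex hulls and probability measures

We begin with the terminology needed to state the theorem.

**Definition 1.**

1. An *algebra* is a pair $(U,\mathcal L)$, where $\mathcal L$ is a nonempty family of subsets of $U$ that is closed under finite unions, finite intersections and complements in $U$.
2. A *probability measure* on it is a map $\xi:\mathcal L\to[0,1]$ that is additive on disjoint pairs and has $\xi(U)=1$.
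3. For $i=1,\dots,n$, we write $A_i=\{y\in\{0,1\}^n: y_i=1\}$.
4. A *set theoretic expression* $F$ is a finite formula built from $n$ symbols by union, intersection and complement. Its value on subsets $S_1,\dots,S_n$ of a ground set is written $F(\{S_i\})$, with complements taken in that ground set.

**Theorem 2** ([9], Theorem 7). *Let $\mathcal F=F(\{A_i\})\subseteq\{0,1\}^n$ for a set theoretic expression $F$, and let $\xi$ be a probability measure on an algebra $(U,\mathcal L)$. If $S_1,\dots,S_n\in\mathcal L$ satisfy $\xi(F(\{S_i\}))=1$, then the point $x$ with coordinates $x_i=\xi(S_i)$ lies in $\operatorname{Conv}(\mathcal F)$.*

**Proof.** Define $\varphi:U\to\{0,1\}^n$ by setting $\varphi(u)_i=1$ exactly when $u\in S_i$, so that $S_i=\varphi^{-1}(A_i)$. Preimages commute with unions, intersections and complements, and hence
$$T:=F(\{S_i\})=\varphi^{-1}\big(F(\{A_i\})\big)=\varphi^{-1}(\mathcal F).\tag{1}$$
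Thus the fibres $\varphi^{-1}(y)$, $y\in\mathcal F$, partition $T$, and those with $y_i=1$ partition $T\cap S_i$. Each fibre is an intersection of sets $S_i$ and $S_i^c$, so it has a measure $\lambda_y\ge0$. Since $\xi(T^c)=0$,
$$\sum_{y\in\mathcal F}\lambda_y=\xi(T)=1,\qquad \sum_{y\in\mathcal F}\lambda_y\,y_i=\xi(T\cap S_i)=x_i\quad(i=1,\dots,n).\qquad\blacksquare$$

**Remark 3.** In [9] a measure on the cube is defined through expressions, and one must then show that different expressions for the same set receive the same value. This is the purpose of Lemma 5 and Corollary 6 there. The question does not arise above, because the multipliers are attached to points. Identity (1) is what the induction in [4] (Remark 2) establishes for $U=[0,1)$. Once $S_i$ is written as $\varphi^{-1}(A_i)$, the three cases of that induction are just the standard rules for preimages.

## 3. Knapsack sets with at most two items

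It is convenient to treat coordinate sum exactly two first, and to recover the inequality with a slack variable.

**Definition 4.** Let $a_1\ge\dots\ge a_n$ and $b$ be real numbers, and let $J\subseteq\{1,\dots,n\}$.

1. Put
$$\mathcal G=\Big\{y\in\mathbb Z_+^n:\ \sum_j y_j=2,\ \ \sum_j a_jy_j\ge b,\ \ y_j\le1\text{ for }j\in J\Big\}.$$
Its members are the sums $e_i+e_j$ of unit vectors with $a_i+a_j\ge b$, other than $2e_j$ for $j\in J$.
2. Let $h$ be the number of indices $k$ with $2a_k\ge b$. For $k\le h$, let $f(k)$ be the largest $j$ with $a_k+a_j\ge b$. Note that $k\le h\le f(k)$.
3. For $x\in\mathbb R^n$, write $X_k=x_1+\dots+x_k$ and $X_0=0$.

For $J=\emptyset$ these sets are covered by [2], and we recall inequalities of the forms (2) and (3) below from the train unit model in [3]. When $J$ contains every index, $\operatorname{Conv}(\mathcal G)$ is the edge polytope of a graph. Such polytopes are described in [6] (Theorem 4.2) by inequalities indexed by stable sets, using Hoffman's circulation theorem. The proof below needs no flow theorem. It combines two classical devices: the reflection used for antithetic variates [5], and the shift underlying the wrap-around rule of [7].

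**Theorem 5.** *In the setting of Definition 4, $\operatorname{Conv}(\mathcal G)$ consists of the points $x\ge0$ that satisfy $X_n=2$ and*
$$X_h\ge1,\tag{2}$$
$$X_{k-1}+X_{f(k)}\ge2\qquad(k\le h),\tag{3}$$
$$X_{f(k)}-x_k\ge1\qquad(k\le h,\ k\in J).\tag{4}$$

**Proof.** Let $x=e_i+e_j\in\mathcal G$ with $i\le j$. Then $2a_i\ge b$, so $i\le h$, which gives (2). If $i<k$, both terms of (3) count $i$. If $i\ge k$, then $a_k+a_j\ge b$, and the second term counts both $i$ and $j$. The left side of (4) counts $i$ when $i\ne k$, and counts $j$ when $i=k$. So the system is valid.

Conversely, let $x$ satisfy the system. Cut $(0,2)$ into the consecutive intervals $I_j=(X_{j-1},X_j)$ of lengths $x_j$, and label each $s\in I_j$ by $\iota(s)=j$. Thus $\iota(s)\le k$ exactly when $s<X_k$. We will pair the points of $(0,1)$ with those of $(1,2)$, ignoring finitely many endpoints throughout. Call a pair $s,s'$ *good* if $e_{\iota(s)}+e_{\iota(s')}\in\mathcal G$.

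First fold the segment, pairing $t\in(0,1)$ with $2-t$. The label $k=\iota(t)$ is at most $h$ by (2), and by (3),
$$2-t<2-X_{k-1}\le X_{f(k)}.$$
Hence $\iota(2-t)\le f(k)$, and the two labels have total weight at least $b$. The pair is therefore good unless both points lie in one interval $I_m$ with $m\in J$. Such an interval contains $1$, so there is at most one. If there is none, we keep the fold.

Otherwise put $w=x_m$. By (2) we have $m\le h$, and so (4) gives
$$1+w\le X_{f(m)}\le2.$$
The window $(1-w,1+w)$ thus lies in $(0,2)$, and it contains $I_m$. Keep the fold outside the window, and inside it pair $t\in(1-w,1)$ with $t+w$. Exactly one point of this pair lies in $I_m$, namely $t$ if $t>X_{m-1}$, and $t+w$ if $t<X_{m-1}$. The other point is below $1+w\le X_{f(m)}$, so its label $j$ satisfies $j\ne m$ and $j\le f(m)$. All pairs are now good.

In either case let $\sigma(t)$ be the partner of $t\in(0,1)$. Then $y(t)=e_{\iota(t)}+e_{\iota(\sigma(t))}$ is a step function with values in $\mathcal G$. Since $\sigma$ is a length preserving bijection from $(0,1)$ to $(1,2)$,
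$$\int_0^1y_j(t)\,dt=|I_j\cap(0,1)|+|I_j\cap(1,2)|=x_j\qquad(j=1,\dots,n).$$
So $x$ is the convex combination of the values of $y$, weighted by the lengths of its steps. ∎

When all variables are binary, the sets $S_j=\{t:y_j(t)=1\}$ form a picture in the sense of Theorem 2. For example, take $a=(5,4,3,2,1)$, $b=5$ and $x=(0.3,0.4,0.5,0.5,0.3)$. Then $m=3$ and $w=0.5$, and the picture is as follows.

| $t$ | $(0,0.3)$ | $(0.3,0.5)$ | $(0.5,0.7)$ | $(0.7,1)$ |
|---|---|---|---|---|
| $\iota(t)$ | 1 | 2 | 2 | 3 |
| $\iota(\sigma(t))$ | 5 | 4 | 3 | 4 |

**Corollary 6.** *Let $a_1\ge\dots\ge a_n\ge0$ and $b>0$. Let $h$ and $f$ be as in Definition 4, and let $g$ be the number of indices $k$ with $a_k\ge b$. The convex hull of*
$$\mathcal F=\Big\{y\in\{0,1\}^n:\ \sum_jy_j\le2,\ \ \sum_ja_jy_j\ge b\Big\}$$
*is defined by*
$$0\le x\le1,\qquad\sum_{j=1}^nx_j\le2,\qquad\sum_{j=1}^hx_j\ge1,$$
*together with the following inequalities for $k=g+1,\dots,h$:*
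$$2\sum_{j=1}^{k-1}x_j+\sum_{j=k}^{f(k)}x_j\ge2,\qquad\sum_{j\le f(k),\ j\ne k}x_j\ge1.$$

**Proof.** Append the slack $x_{n+1}=2-X_n$ with weight $a_{n+1}=0$, and apply Theorem 5 with $J=\{1,\dots,n\}$. Deleting the slack maps $\mathcal G$ onto $\mathcal F$. The new item changes neither $h$ nor $f(k)$ for $g<k\le h$, so for these $k$, (3) and (4) are the displayed inequalities. For $k\le g$ the value of $f(k)$ becomes $n+1$, so (3) is automatic and (4) reads $x_k\le1$. The remaining upper bounds are valid for $\mathcal F$, and adding them changes nothing. ∎

**Remark 7.** Theorem 5 allows weights of either sign, and a slack of weight zero can be inserted at its place in the order. It therefore also handles a packing constraint $\sum_ja_jy_j\le c$, by negating the data and reversing the indices. Moreover, the pairing in the proof depends only on $x$, $J$ and the order of the items, and it is invariant under the reflection $s\mapsto2-s$ that reverses this order. If $x$ satisfies both the covering system and the packing system, every pair thus meets both bounds. The two systems together consequently define the convex hull for the two-sided constraint $b\le\sum_ja_jy_j\le c$, with coordinate sum exactly two or, using the slack, at most two.
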